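# Filling Cycles in Abstract Polyhedra: Limits of the Diameter Bounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The diameter bounds of Larman and of Kalai and Kleitman follow from the connectivity of faces alone. We show that neither bound extends from connecting vertices to filling cycles in the usual abstractions of polyhedra, not even for spheres. For $d\ge64$ and $n\ge d^6$ we construct a triangulated $(d-1)$-sphere on at most $n$ vertices whose dual graph has a cycle of length less than $8d$ that needs $n^{\Omega(\sqrt d)}$ two-dimensional cells to be filled. For shellable complexes and fixed $d\ge3$ we obtain $n^{d-2-o(1)}$, where the exponent is optimal. We also determine the exponent for connected layer families that are indexed by a plane instead of a line. The examples are not claimed to come from convex polytopes.

**Categories and Subject Descriptors:** G.2.1 [Discrete Mathematics]: Combinatorics

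**General Terms:** Theory

**Keywords:** connected layer families, filling area, shellability, triangulated spheres

## 1. INTRODUCTION

The graph of a polytope is connected, and the diameter problem asks for a quantitative form of this fact. Eisenbrand, Hähnle and Rothvoß [8] identified one property that suffices for the two classical answers. Their *base abstraction* consists of the graphs whose vertices are $d$-subsets of a set of $n$ *symbols* and which satisfy the following condition.

i) Any two vertices $u,v$ are joined by a path of vertices that contain $u\cap v$.

Such a graph has diameter less than $n^{1+\log d}$ and less than $2^{d-1}n$ [8, Theorems 1 and 2]. These are the bounds of Kalai and Kleitman [10] and of Larman [11]. Logarithms have base 2 throughout.

The faces of a polytope are also simply connected. It is therefore natural to try to strengthen the two theorems by one dimension. Can a short cycle always be filled with few 2-faces? We call the least number of 2-faces needed the *area* of the cycle; Section 2 has the definition. An analogue of the first theorem would bound the area of short cycles quasi-polynomially. An analogue of the second would give a bound $f(d)\,n^{C}$ with an absolute constant $C$.

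Our main result is that both analogues fail, even if the abstraction retains the entire topology of a polytope. For $d\ge64$ and $n\ge32d^5$ we construct a piecewise linear (PL) $(d-1)$-sphere on at most $n$ symbols. Its graph has a cycle of length $8(d-1)$ and area at least
$$\bigl(n/(5d^5)\bigr)^{\sqrt d/4-2}$$
(Theorem 3). For $n=32d^5$ this is $2^{\Omega(n^{1/10})}$.

In two other abstractions we find the exact exponent for each fixed $d\ge3$. A shellable complex can have a cycle of length $3d$ and area $n^{d-2-o(1)}$, whereas $\binom n{d-2}$ is a trivial upper bound (Theorem 2). Further, the proofs in [8] arrange the vertices in disjoint layers along a line, so that each set of symbols occurs on an interval. If the line is replaced by a plane and intervals by convex sets, then the number of disjoint layers jumps from $O(n)$ to $n^{d-o(1)}$ (Theorem 1).

These results mark a limit of the abstract approach. They give no new bound on the diameter, and no lower bound for convex polytopes.

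### Related work

The journal version of [8], with Razborov [7], gives an almost quadratic lower bound on the diameter of the base abstraction. Santos [16] surveys abstractions of polyhedra, and recent upper bounds are in [4, 12]. The graph of a PL sphere is an *abstract polytope* in the sense of Adler and Dantzig [1]. Our spheres thus satisfy the two additional conditions ii) and iii) discussed in [8].

Filling problems have been studied for the cube by Dotterrer [6]. Athanasiadis, De Loera and Zhang [3] count flips of monotone paths across 2-faces and prove quadratic bounds for 3-polytopes. Hass, Snoeyink and Thurston [9] construct unknotted polygons whose embedded spanning discs need exponentially many triangles. Our measure is more lenient: a filling need not be embedded, or even a disc, and each cell is counted only once.

Several of our tools are borrowed. The code in Section 3.1 is a tree code in the sense of Schulman [17], see also [14]. It is obtained by the familiar random convolutional construction, as in [19]. The auxiliary polytope in Section 4 is in the spirit of deformed products [2]. Retriangulating a part of a polytopal sphere is a known way to build unusual spheres, see for example [13].

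## 2. AREA AND PLANAR LAYER FAMILIES

A *complex of rank $d$* is a simplicial complex $\Delta$ whose facets all have $d$ elements. Its *graph* $G(\Delta)$ has the facets as vertices. Two facets are adjacent if they share a *ridge*, that is, a set of $d-1$ symbols.

For a face $\rho$ with $d-2$ elements, the *2-cell* $G_\rho$ is the subgraph induced by the facets that contain $\rho$. The *area* of a cycle $\gamma$ is the least number of 2-cells such that $\gamma$ is a sum modulo 2 of cycles, each lying in one of these 2-cells.

If $\Delta$ is dual to a simple polytope, then $G(\Delta)$ is the graph of that polytope and the 2-cells are its 2-faces. In any PL sphere with $d\ge3$, the 2-cells are the polygons of the dual cell decomposition, and every cycle has finite area.

A complex is *shellable* if its facets can be ordered so that, for each facet, the subsets contained in no earlier facet have a unique minimal element. The graphs of PL spheres and of shellable complexes satisfy i), because both classes are closed under taking links.

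LEMMA 1. *In a shellable complex of rank $d\ge3$ on $n$ symbols, every cycle has area at most $\binom n{d-2}$.*

PROOF. It suffices to show that the area is finite. Let $\sigma$ be the facet on the cycle that comes last in the shelling, and let $\sigma',\sigma''$ be its neighbors on the cycle. These three facets share a $(d-2)$-set $\rho$. The facets before $\sigma$ form a shellable complex, so some path of such facets joins $\sigma'$ to $\sigma''$ in $G_\rho$. Adding the resulting cycle of $G_\rho$ removes $\sigma$, and we conclude by induction. $\square$

A *planar layer family* of dimension $d$ assigns a nonempty family $\mathcal L_y$ of $d$-sets to each point $y$ of a convex subset of $\mathbb R^2$. A set of symbols is *active* at $y$ if it lies in a member of $\mathcal L_y$. We require the following.

*Convexity:* For every set of symbols, the points at which it is active form a convex set.

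The *height* of the family is the largest number of pairwise disjoint layers.

Disjoint layers at collinear points form a connected layer family as defined in [8]. Hence there are at most $\min\{n^{1+\log d},2^{d-1}n\}$ of them on any line.

For an example, project a simple $(d+2)$-polytope onto a polygon. Let $\mathcal L_y$ consist of the $d$-sets of facets whose intersection meets the fiber over $y$. Every vertex of a fiber lies on at least $d$ facets. So a set of at most $d$ facets is active exactly on the projection of its intersection, which is convex.

## 3. LOWER BOUNDS WITH THE OPTIMAL EXPONENT

Throughout this section let $d\ge3$ and $n\ge24d^3$. Let $B\ge1$ be the largest integer with $12d^3B^22^B\le n$. Since $B+1\le\log n$, we have
$$2^B\ge \frac{n}{24d^3\log^2n}.\tag{1}$$

### 3.1 Light sets

Fix $1\le m\le d$, and put $L=mB$ and $M=2^L$. The integers $0<c<M$ are called *nodes*. The $L$-bit expansion of a node has the form $x\,1\,0\cdots0$. We call $x$ its *word* and the length of $x$ its *depth*. We will give $d$ symbols to each node, in such a way that different branches of the binary tree of words share few symbols.

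Let $V$ be a vector space over $\mathbb F_2$ with $6dB2^B\le|V|<12dB2^B$.

LEMMA 2. *There are vectors $g_{a,k}\in V$, for $a\in[d]$ and $0\le k<L$, with the following property. If $1\le r\le m$ and $(z_0,\dots,z_{rB-1})\in\mathbb F_2^{rB}$ has $z_0=1$, then fewer than $r$ of the sums*
$$\sum_{p=0}^k z_p\,g_{a,k-p}\qquad(a\in[d],\ 0\le k<rB)$$
*vanish.*

PROOF. Choose the vectors independently and uniformly. For fixed $z$, the sums are independent and uniform, because $z_0=1$. The probability of failure is therefore at most
$$\sum_{r\ge1}2^{rB}\binom{drB}{r}|V|^{-r}\le\sum_{r\ge1}(\mathrm e/6)^r<1.\qquad\square$$

The node $c$ with word $x_1\dots x_\ell$ receives the set of symbols
$$A_c=\Bigl\{\Bigl(\ell,\ a,\ \sum_{p=1}^{\ell}x_p\,g_{a,\ell-p}\Bigr):a\in[d]\Bigr\}.$$
We say that these symbols are *coded* and have depth $\ell$. Let $U_c$ be the union of the sets $A_{c'}$ over all nodes $c'$ whose word is a prefix of the word of $c$, including $c$ itself.

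We also reserve three disjoint sets $A_0,A_M,A_*$ of $d$ uncoded symbols each. In total there are at most $dL|V|+3d\le n$ symbols.

A set is *light* if it consists of coded symbols and has, for each $0\le\ell<L$, at most $\lfloor\ell/B\rfloor$ symbols of depth at most $\ell$. Subsets of light sets are light, and a light set has at most $m-1$ elements. The next lemma says that a set which stops being light at some node identifies that node.

LEMMA 3. *Let $c\ne c'$ be nodes of the same depth, and let $\rho\subseteq U_c\cap U_{c'}$. If $\rho\setminus A_c$ is light, then $\rho$ is light.*

PROOF. Let $\ell$ be the common depth, and let $\ell'<\ell$ be the length of the longest common prefix of the two words. Put $r=\lfloor\ell/B\rfloor-\lfloor\ell'/B\rfloor+1$. Then $r\le m$ and $\ell-\ell'<rB$.

Apply Lemma 2 to the difference of the words, read from position $\ell'+1$ on and padded with zeros. It shows that $U_c$ and $U_{c'}$ share at most $r-1$ symbols of depth greater than $\ell'$. Hence $|\rho|\le\lfloor\ell'/B\rfloor+r-1=\lfloor\ell/B\rfloor$, which is the only condition left to check. $\square$

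### 3.2 Planar layer families

THEOREM 1. *For $d\ge3$ and $n\ge24d^3$ there is a $d$-dimensional planar layer family on at most $n$ symbols whose height is at least $\bigl(n/(24d^3\log^2n)\bigr)^d$.*

PROOF. Take $m=d$. For a node $c$, let $\mathcal L_c$ consist of the $d$-sets $\sigma\subseteq U_c$ for which $\sigma\setminus A_c$ is light. Let $\mathcal L_*$ consist of the $d$-sets $\sigma$ for which $\sigma\setminus A_*$ is light.

For $y=(t,h)\in\mathbb R^2$, let $J(y)$ be the set of nodes $c$ with $h<2ct-c^2$. It consists of consecutive integers. If it is empty, put $\mathcal L_y=\mathcal L_*$. Otherwise it has a unique node $c(y)$ of least depth, whose word is a prefix of the words of all its nodes. In this case put $\mathcal L_y=\mathcal L_{c(y)}$.

The region where $J(y)$ is empty is an intersection of half-planes. The region where $c(y)=c$ is one as well, since there $c$ lies in $J(y)$ and no node of smaller depth does. All $M$ regions are nonempty, as $J(0,0)=\emptyset$ and $J(c,c^2-1)=\{c\}$.

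We check convexity for a set $\sigma$ that is active somewhere. If $\sigma$ meets $A_*$, then it is active only in $\mathcal L_*$.

Suppose next that $\sigma$ consists of coded symbols and is not light. Then it is not active in $\mathcal L_*$. By Lemma 3 it is not active at two nodes of equal depth. If it were active at $c$ and at a deeper node $c'$, then $\sigma=\sigma\setminus A_{c'}$ would be light. So $\sigma$ is active on a single region.

Finally, a light set $\sigma$ is active in $\mathcal L_*$, and it is active in $\mathcal L_c$ exactly if $\sigma\subseteq U_c$. Thus it is active at $y$ exactly if $J(y)$ contains no node $c$ with $\sigma\not\subseteq U_c$. This is again an intersection of half-planes.

No $d$-set is light, so the $M=2^{dB}$ layers are pairwise disjoint. Now use (1). $\square$

*Remark 1.* The height never exceeds $\binom nd$, so the exponent is optimal. The families that come from polytopes have height $O(n^{\lfloor d/2\rfloor+1})$ for fixed $d$, by the upper bound theorem [20].

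### 3.3 Shellable complexes

Now take $m=d-2$. Let $2^{\nu(c)}$ be the largest power of two that divides $c$. Let $D$ be the complex on $\{0,\dots,M\}\cup\{*\}$ with the triangles
$$\{c-2^{\nu(c)},\,c,\,c+2^{\nu(c)}\}\quad(0<c<M)\qquad\text{and}\qquad\{*,c,c+1\}\quad(0\le c<M).$$
This is a triangulated polygon together with a cone over all but one of its sides. So $D$ is a disc, and its boundary has the three vertices $*,M,0$.

Order the vertices of $D$ as follows: first $*$, then the nodes by decreasing depth, then $M$, and then $0$. For $v\ne*$, the earlier vertices in the link of $v$ span a path $\Lambda_v$ that contains $*$. For a node $c$ it is
$$c-2^{\nu(c)-1},\ \dots,\ c-2,\ c-1,\ *,\ c+1,\ c+2,\ \dots,\ c+2^{\nu(c)-1},$$
where the distances to $c$ are powers of two. If $c$ is odd, the path is just $*$. The word of $c$ is a prefix of the words of the nodes on this path. The two remaining paths are $\Lambda_M=(*,M-1,M-2,M-4,\dots,M/2)$ and $\Lambda_0=(*,1,2,4,\dots,M)$.

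Let $\mathcal K_*$ be the family of all light sets. For a node $c$, let $\mathcal K_c$ be the family of light subsets of $U_c\setminus A_c$. Put $\mathcal K_0=\mathcal K_M=\{\emptyset\}$. For a simplex $\tau$ of $D$, write $A_\tau=\bigcup_{u\in\tau}A_u$.

We build a complex in one step for each vertex $v$ of $D$, in the above order. Step $v$ adds all subsets of the sets
$$\lambda\cup A_\tau,\qquad\text{where }\lambda\in\mathcal K_v\text{ and }\tau\text{ is a simplex of }D\text{ with last vertex }v.\tag{2}$$
Let $\Delta$ consist of the resulting faces with at most $d$ elements. It has rank $d$.

LEMMA 4. *Let $v\ne*$, let $\sigma$ be a subset of a set (2), and put $\rho=\sigma\cap(\lambda\cup A_v)$.*

a) *If $\rho$ is light, then $\rho\in\mathcal K_u$ for every vertex $u$ of $\Lambda_v$, and $\sigma$ is present before step $v$.*

b) *If $\rho$ is not light, then $\sigma$ is not present before step $v$.*

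PROOF. For $v\in\{0,M\}$, the set $\rho$ is light only if it is empty, and the symbols of $A_v$ are unused before step $v$. Both claims follow in this case.

Let $v$ be a node. In a), we have $U_v\subseteq U_u\setminus A_u$ for each node $u$ of $\Lambda_v$. So $\sigma$ is added in the step of the last vertex of $\tau\setminus\{v\}$, or in step $*$ if $\tau=\{v\}$.

In b), consider a face added in step $*$ or in the step of a deeper node. Its coded symbols of depth at most that of $v$ form a light set, so it does not contain $\rho$. By Lemma 3, no face added for another node of the same depth contains $\rho$. $\square$

LEMMA 5. *The complex $\Delta$ is shellable.*

PROOF. Let $A$ be a $d$-set, and let $\pi$ be a non-face disjoint from $A$. Suppose that $(\pi\setminus\{s\})\cup A$ is a face for every $s\in\pi$. By an *extension* with $(\pi,A)$ we mean the addition of all sets $\pi\cup\alpha$ with $\alpha\subseteq A$.

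An extension continues a shelling of the $d$-element faces. Indeed, list the sets $\pi\cup\alpha$ with $|\alpha|=d-|\pi|$ in lexicographic order of $\alpha$. This order shells a skeleton of the simplex $A$. If $\alpha_0$ is the minimal new subset of $\alpha$ there, then $\pi\cup\alpha_0$ is the unique minimal new subset of $\pi\cup\alpha$. If $|\pi|>d$, nothing is listed.

It remains to obtain all steps by extensions, starting from the simplex $A_*$. Step $*$ uses $(\lambda,A_*)$ for the nonempty light sets $\lambda$, by increasing size.

In step $v\ne*$, go through the sets $\rho$ of Lemma 4 b) by increasing size. For each of them, first extend with $(\rho,A_*)$. Then go through the vertices $u\ne*$ of $\Lambda_v$ by increasing distance from $*$. Let $u'$ be the neighbor of $u$ towards $*$, and extend with $(\rho\cup\beta,A_{u'})$ for the nonempty sets $\beta\subseteq A_u$, by increasing size. By Lemma 4 and the choice of the order, these are extensions, and they add exactly the new faces of step $v$. $\square$

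THEOREM 2. *For $d\ge3$ and $n\ge24d^3$ there is a shellable complex of rank $d$ on at most $n$ symbols whose graph has a cycle of length $3d$ and area at least $\frac14\bigl(n/(24d^3\log^2n)\bigr)^{d-2}$.*

PROOF. For a face $\sigma$ of $\Delta$ with $|\sigma|\ge d-2$, let $p(\sigma)$ be the step in which it first appears. We claim that $p(\sigma)\in\tau$ whenever $\sigma$ lies in a set (2).

If $v=*$, or if case b) of Lemma 4 applies, then $p(\sigma)=v$. In case a) we have $\tau\ne\{v\}$, because light sets have at most $d-3$ elements. Then $\sigma$ lies in a set (2) for $\tau\setminus\{v\}$, and the claim follows by induction on $|\tau|$.

Map an edge $\sigma\sigma'$ of $G(\Delta)$ to the walk $p(\sigma),\,p(\sigma\cap\sigma'),\,p(\sigma')$ in $D$, omitting repetitions. This sends cycles to cycles modulo 2. By the claim, a cycle in the 2-cell $G_\rho$ is mapped into the closed star of $p(\rho)$. Its image is therefore the boundary of a set of triangles that contain $p(\rho)$.

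Let $\gamma$ run from $A_*$ to $A_M$, to $A_0$ and back to $A_*$, exchanging one symbol at a time. It has length $3d$, and its image is the boundary of $D$. The only set of triangles with this boundary is the set of all triangles. Hence, in any filling of $\gamma$, the vertices $p(\rho)$ meet every triangle of $D$.

There are $M/2$ triangles $\{c-1,c,c+1\}$ with $c$ odd, and each vertex lies in at most two of them. So the area is at least $M/4=2^{(d-2)B}/4$. Now use (1). $\square$

## 4. A LOWER BOUND FOR SPHERES

We start from a polytopal sphere that contains a very long tube, the product of a ball and a circle. The boundary of the tube touches itself many times, since there are only few symbols. We then replace the cross-section of the tube by another ball with the same boundary. The new ball has a facet whose symbols change only a few times along the tube, and this gives a short cycle. The difficulty is to ensure that no face in the interior of the new tube occurs twice.

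Let $d\ge64$ and $m=\lfloor\sqrt d/2\rfloor$, and let $q\ge4$ be even. We write $*$ for the join, and we identify a finite set with the simplex on it.

We use the following standard fact [15]: two PL balls with the same boundary complex are PL homeomorphic by a map that fixes the boundary.

### 4.1 The cross-section

Choose integers $e_2,\dots,e_m\ge4m$ with sum $d-2m+3$. Take disjoint sets $S_2,\dots,S_{m+1}$ with
$$|S_{m+1}|=2m-4\qquad\text{and}\qquad|S_j|=|S_{j+1}|+e_j.$$
Then $|S_2|=d-1$. The elements of $S_j$ are the *slots* of *level* $j$.

For $j\le m$, let $N_j$ be the boundary complex of a cyclic $e_j$-polytope with vertex set $S_j$. Every set of at most $2m$ vertices is a face of $N_j$. Put
$$N=N_2*\dots*N_m,\qquad T=N*\partial S_{m+1},\qquad F_0=N*S_{m+1}.$$
Then $F_0$ is a PL ball of rank $d-1$ with boundary $T$. A face of a ball is *interior* if it does not lie in the boundary.

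LEMMA 6. *There is a PL ball $F$ on the slots, with boundary $T$, such that*

a) *$S_2$ is a facet of $F$;*

b) *for every interior face $\sigma$ there is a level $i\le m$ such that $\sigma\cap S_i\notin N_i$ and $\sigma$ has no slot of level greater than $i+1$.*

PROOF. Fix $2\le j\le m$. Place the cyclic polytope on $S_j$ and a simplex on $S_{j+1}$ in complementary subspaces of $\mathbb R^{|S_j|-1}$, each with vertex sum zero. Their convex hull is simplicial, with boundary $N_j*\partial S_{j+1}$.

Move the points of $S_j$ slightly, keeping their sum zero, so that they become affinely independent. The boundary complex does not change. Let $W_j$ be the placing triangulation [5] in which these points come first. It has $S_j$ as a facet. It does not have $S_{j+1}$ as a face, because both simplices contain the origin in their relative interiors.

Put $B_j=N_2*\dots*N_{j-1}*W_j$. This is a ball with boundary $N_2*\dots*N_j*\partial S_{j+1}$. We define balls $F_j$ with the same boundary, beginning with $F_2=B_2=W_2$.

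For $j\ge3$, the ball $N_2*\dots*N_{j-1}*S_j$ inside $B_j$ has the same boundary as $F_{j-1}$. We obtain $F_j$ from $B_j$ by replacing this ball with $F_{j-1}$. No face is created twice, since every face of $B_j$ outside the replaced ball has a slot of level $j+1$.

Let $F=F_m$. Then a) holds. Each face $\sigma$ of $F$ lies in some $B_j$ and does not contain $S_{m+1}$. If $\sigma\notin T$, then either $\sigma\cap S_j\notin N_j$, or $j<m$ and $\sigma\cap S_{j+1}\notin N_{j+1}$. This proves b). $\square$

### 4.2 Symbols along a long cycle

We define cycles $\Gamma_j$ in the grid graph $\mathbb Z^j$, regarded as closed curves, with coordinates $y_1,\dots,y_j$. Let $\Gamma_2$ be the boundary of the unit square.

To obtain $\Gamma_j$, follow $\Gamma_{j-1}$ and stop at each of its vertices to let $y_j$ run through its whole range, alternately upwards and downwards. The range is $[0,q-1]$ for $j<m$ and $[0,1]$ for $j=m$. The curve closes up because $\Gamma_{j-1}$ has an even number of vertices. Note that $\Gamma_{m-1}$ has $4q^{m-3}$ vertices.

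Two properties are immediate.

(A) Under the projection $\Gamma_j\to\Gamma_{j-1}$, the preimage of a point or an arc is connected.

(B) On any two consecutive edges of $\Gamma_j$, the coordinate $y_j$ is monotone, and so is every linear function of $y_1,\dots,y_{j-1}$.

For (B), observe that at most one of the two edges changes the first $j-1$ coordinates.

Let $C$ be the polygon with the vertices $(i,i^2)$ for $0\le i<q$, and let
$$\Pi=[0,1]^2\times C^{\,m-3}\times[0,1].$$
This is a simple polytope of dimension $2m-3$. Let $y_1,y_2,y_m$ be the coordinates of the three segments, and let $y_3,\dots,y_{m-1}$ be the first coordinates of the polygons. Along the lower sides of the polygons, $\Gamma_m$ lifts to a cycle $\Gamma$ in the graph of $\Pi$. Its edges are alternately *vertical*, meaning parallel to the last segment, and *horizontal*.

LEMMA 7. *For $2\le j\le m$ there are linear forms $\ell_s$ on $\mathbb R^{j-1}$, one for each $s\in S_j$, with coefficients in $[-d^3,d^3]$ and the following property. If $|\ell_s(\delta)|\le1$ for at least $2m$ slots $s\in S_j$, then $\|\delta\|_\infty<1$. For $j=2$ one can take $\ell_s(\delta)=2\delta$.*

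PROOF. The last claim is clear. Otherwise put $K=d^3$, and choose the coefficients independently and uniformly in $[-K,K]$.

By scaling, it suffices to exclude vectors $\delta$ of norm one. Such a vector is within $1/(mK)$ of a vector $\delta'$ of norm one whose coordinates are multiples of $1/(mK)$. There are at most $(3mK)^m$ such vectors $\delta'$. The inequality $|\ell_s(\delta)|\le1$ implies $|\ell_s(\delta')|\le2$, which has probability at most $2/K$. So the probability of failure is at most
$$(3mK)^m\,d^{2m}\,(2/K)^{2m}=(12m/d)^m<1.\qquad\square$$

We use $\ell_s(\delta)=2\delta$ at level 2. For a slot $s$ of level $j\le m$, define two affine functions on $\Pi$ by
$$u_s=\ell_s(y_1,\dots,y_{j-1})+\theta_s,\qquad w_s=2y_j+\theta_s'.$$
Choose the constants $\theta_s,\theta'_s\in(0,\frac12)$ generically. Then, at each point of $\Gamma$, at most one of all these functions has a value in $\mathbb Z+\frac12$, and at the vertices none has.

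There are two kinds of symbols.

- A *grid symbol* is a triple $(s,k,k')$, where $s$ is a slot of level at most $m$ and $k,k'$ are integers with $|k|\le md^3q$ and $0\le k'<2q$. It belongs to the slot $s$. It *holds* at $y\in\Pi$ if $|u_s(y)-k|\le\frac12$ and $|w_s(y)-k'|\le\frac12$.
- A *base symbol* is a facet of $\Pi$. It holds at the points of that facet.

The ranges of $k$ and $k'$ include all nearest integers to values of $u_s$ and $w_s$ on $\Pi$. The number of symbols is at most
$$md\cdot3md^3q\cdot2q+mq+6\le2d^5q^2.\tag{3}$$

The base symbols are assigned to the slots of level $m+1$ as follows. Give one color to both ends of the first segment and another to both ends of the second. Color the sides of each polygon alternately with two further colors. Identify these $2m-4$ colors with $S_{m+1}$.

A vertical edge of $\Gamma$ lies on exactly one facet of each color. On a horizontal edge one color is missing, and the edge lies instead on the facet $y_m=0$ or $y_m=1$. Along that edge, we assign this facet to the slot of the missing color.

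Now, at all but finitely many points $y\in\Gamma$, each slot $s$ has exactly one symbol $\varphi_y(s)$ that holds. We call these points *ordinary*. At each of the other points exactly one slot *switches* from one symbol to another, and both symbols hold there. Every slot switches at least once along $\Gamma$. Each slot of level 2 switches exactly eight times.

LEMMA 8. *Let $X$ be a set of symbols that hold at $y\in\Gamma$ and whose slots form an interior face of $F$. If all symbols of $X$ also hold at $y'\in\Gamma$, then they hold on an arc of $\Gamma$ from $y$ to $y'$.*

PROOF. Let $i$ be as in Lemma 6 b). Then $X$ uses more than $2m$ slots of level $i$. By Lemma 7, the points $y$ and $y'$ differ by less than 1 in each of the coordinates $y_1,\dots,y_{i-1}$. A grid symbol of level $j$ in $X$ forces them to differ by at most $\frac12$ in $y_j$.

Let $k\in\{i,i+1\}$ be the highest level of a grid symbol in $X$. We have shown that the projections of $y$ and $y'$ to $\Gamma_k$ have distance less than 1 in the maximum norm. Disjoint edges of the grid have distance at least 1. So the two projections are the ends of an arc $\alpha$, possibly a single point, within two consecutive edges of $\Gamma_k$.

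For each $j\le k$, the arc $\alpha$ projects monotonically into two consecutive edges of $\Gamma_j$. By (B), all functions $u_s,w_s$ of level at most $k$ are monotone on $\alpha$. Hence the grid symbols of $X$ hold on the preimage of $\alpha$ in $\Gamma$, which is connected by (A).

If $X$ contains a base symbol, then $i=k=m$, and $\alpha$ is itself an arc of $\Gamma$. Since its ends have distance less than 1, it lies in the union of the smallest faces of $\Pi$ containing $y$ and $y'$. Thus every facet that contains both points contains $\alpha$. $\square$

### 4.3 Tubes

Let $H$ be one of the balls $F_0$ and $F$. We triangulate $H\times S^1$ by the usual staircase construction.

Parametrize $\Gamma$ periodically by $\mathbb R$. A *run* of a slot is a closed interval between two consecutive switches of that slot, together with its symbol there. The runs with a given symbol are exactly the maximal intervals on which that symbol holds.

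Suppose that the slot $s$ switches $n_s$ times per period. Number its runs consecutively, and represent the $i$-th run by the point $(s,i/n_s)$ of $H\times\mathbb R$. A set of runs spans a simplex if the runs have a common point and their slots form a face of $H$.

These simplices triangulate $H\times\mathbb R$. Indeed, the runs through an ordinary point describe the graph of a function on $H$ that is linear on each face. At a switch, the value at one slot increases. Over each face containing that slot, the region between the two graphs is a simplex.

After one period all values have increased by 1. So we obtain a decomposition of $H\times S^1$ into simplices, where $S^1=\mathbb R/\mathbb Z$. The runs in one simplex have distinct symbols. Replacing runs by their symbols thus gives a map $\psi_H$ from $H\times S^1$ to the simplex on all symbols, which is linear and injective on each simplex.

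We call a simplex *inner* if its slots form an interior face of $H$. On $T\times S^1$, the decomposition and the map are the same for $F_0$ and for $F$.

LEMMA 9. *For $H\in\{F_0,F\}$, different inner simplices of $H\times S^1$ have different sets of symbols.*

PROOF. Let two inner simplices have the same set $X$ of symbols, and let their runs meet over $y$ and $y'$, respectively. It suffices to find an arc from $y$ to $y'$ on which $X$ holds. By the maximality of runs, the two simplices then agree up to a shift by whole periods.

For $H=F$ the arc is given by Lemma 8. For $H=F_0$ the slots include $S_{m+1}$, so $X$ contains all facets through some edge of $\Gamma$. Then $y$ and $y'$ lie on that edge, and $X$ holds on the segment between them. $\square$

LEMMA 10. *There is a polytopal sphere $\Sigma_0$ of rank $d$ on a subset of the symbols with the following properties.*

a) *In every face of $\Sigma_0$, the slots of the grid symbols form a face of $N$.*

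b) *The symbol sets of the inner simplices of $F_0\times S^1$ are exactly those faces of $\Sigma_0$ that contain all facets of $\Pi$ through some edge of $\Gamma$.*

PROOF. Let $Q=\{x:\langle v_s,x\rangle\le1\text{ for all slots }s\text{ of level at most }m\}$ be the product of the polars of our cyclic polytopes. It is simple and has dimension $d-2m+3$. A set of its inequalities can be simultaneously tight exactly if their slots form a face of $N$. This remains true after small changes of the right-hand sides.

For a small $\varepsilon>0$, let $P$ be the $d$-polytope of all $(y,x)$ with $y\in\Pi$ and
$$\langle v_s,x\rangle+\varepsilon\bigl(2k\,u_s(y)-k^2+2k'w_s(y)-k'^2\bigr)\le1$$
for every grid symbol $(s,k,k')$. Thus $P$ has one inequality for each symbol.

For fixed $s$ and $y$, the bracket is maximal exactly for the symbols that hold at $y$. Therefore a set of inequalities is tight at some point over $y$ if and only if its symbols hold at $y$ and the slots of its grid symbols form a face of $N$. So a) and b) are true for the complex of simultaneously tight sets of $P$.

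At a point over $\Gamma$, at most $(2m-4)+(d-2m+3)+1=d$ inequalities are tight. Hence the vertices of $P$ over $\Gamma$ are non-degenerate.

Perturb the right-hand sides slightly and generically, and let $\Sigma_0$ be the sphere dual to the resulting simple polytope. The perturbation creates no new simultaneously tight sets, and it preserves the non-degenerate vertices. The part of $P$ over an edge of $\Gamma$ is a face, so each set that is tight there is tight at one of these vertices. Thus a) and b) persist. $\square$

### 4.4 The lower bound construction

Let $\Sigma'$ be the subcomplex of $\Sigma_0$ that remains after the faces in Lemma 10 b) are deleted.

The image of $T\times S^1$ lies in $\Sigma'$. To see this, consider a set of symbols that holds at $y\in\Gamma$ and contains all facets through an edge of $\Gamma$. Then $y$ lies on that edge, so the set uses all slots of $S_{m+1}$. No face of $T$ contains $S_{m+1}$.

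Let $\Sigma$ consist of $\Sigma'$ and the symbol sets of the inner simplices of $F\times S^1$.

LEMMA 11. *The complex $\Sigma$ is a PL sphere of rank $d$.*

PROOF. By Lemmas 6 b) and 10 a), none of the added faces lies in $\Sigma_0$. By Lemma 9 they are pairwise distinct. So $\Sigma$ arises from $\Sigma'$ by attaching $F\times S^1$ along the restriction of $\psi_F$ to $T\times S^1$, with no further identifications.

By Lemmas 9 and 10 b), the sphere $\Sigma_0$ arises from $\Sigma'$ by attaching $F_0\times S^1$ along the same map. A PL homeomorphism from $F$ to $F_0$ that fixes $T$ therefore induces a PL homeomorphism from $\Sigma$ to $\Sigma_0$. $\square$

We can now prove our main result.

THEOREM 3. *For $d\ge64$ and $n\ge32d^5$ there is a PL $(d-1)$-sphere on at most $n$ symbols whose graph has a cycle of length $8(d-1)$ and area at least $\bigl(n/(5d^5)\bigr)^{\sqrt d/4-2}$.*

PROOF. Let $q$ be the largest even integer with $2d^5q^2\le n$. Then $q\ge4$ and $q^2\ge n/(5d^5)$. By (3), the sphere $\Sigma$ has at most $n$ symbols.

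For an ordinary point $y$, the set $\varphi_y(S_2)$ is a ridge of $\Sigma$. When a slot of level 2 switches, the ridges before and after the switch lie in a common facet. These facets are distinct by Lemma 9. They form a cycle $\gamma$ of length $8(d-1)$ in $G(\Sigma)$.

Fix an ordinary point $y$. Then $\varphi_y(F)$ is a subcomplex of $\Sigma$ isomorphic to $F$. Mark an edge of $G(\Sigma)$ if its ridge belongs to $\varphi_y(F)$.

The cycle $\gamma$ has exactly one marked edge, namely the one with ridge $\varphi_y(S_2)$. The marked edges of a polygon $G_\rho$ correspond to the facets of the ball $\varphi_y(F)$ that contain $\rho$. Their number is odd only if $\rho$ is a facet of its boundary $\varphi_y(T)$. Hence every filling of $\gamma$ uses a 2-cell $G_\rho$ for which $\rho$ is a facet of $\varphi_y(T)$.

Now choose one ordinary point on each of the $4q^{m-3}$ vertical edges of $\Gamma$. Any two of them differ by at least 1 in one of the coordinates $y_1,\dots,y_{m-1}$. Every facet of $T$ has at least $4m$ slots of level $m$. So, by Lemma 7, no two of the corresponding spheres $\varphi_y(T)$ share a facet.

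The area of $\gamma$ is thus at least $4q^{m-3}$. The theorem follows since $m-3\ge\sqrt d/2-4$. $\square$

## 5. FINAL REMARKS

For fixed $d$, a sphere has $O(n^{\lfloor d/2\rfloor})$ 2-cells by the upper bound theorem [18]. The right exponent for short cycles in spheres therefore lies between $\sqrt d/4-2$ and $d/2$. The square root appears because each of our levels uses at least $4m$ dimensions. In Section 3 the tree code avoids this loss, and one may ask whether it can be built into Lemma 6.

The sphere $\Sigma_0$ is polytopal, and convexity is given up only when the tube is retriangulated. We have not shown that $\Sigma$ is shellable or polytopal. If short cycles in convex polytopes have quasi-polynomial area, then a proof must use more than the fact that the boundary is a PL sphere, and more than shellability alone.
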